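# Limits of Asymptotic Exchangeability for Log-concave Martingale Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Walker quantify uncertainty about a univariate log-concave density by repeatedly sampling from the nonparametric maximum likelihood estimate (NPMLE) and refitting it. Under a compactness assumption, they show that the imputed sequence is asymptotically exchangeable. We ask how far this can be strengthened in total variation, conditionally on the past. For every set of at least two distinct observations, any $o(n^{4/5})$ values imputed after time $n$ are asymptotically independent and identically distributed. Yet the law of the whole imputed sequence is singular with respect to every exchangeable law. The exponent $4/5$ is sharp for $N$ independent observations from a log-concave density whose logarithm has a continuous negative second derivative on some interval. In that case, whenever $m/N^{4/5}\to\infty$, some $m$ of the imputed values, not necessarily consecutive, have distance from exchangeability tending to one in probability.

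## 1 Introduction

This paper concerns the sequence generated by the log-concave martingale posterior of Cui and Walker [6]. A Bayesian model makes the unobserved values $X_{N+1:\infty}$ exchangeable given the data $X_{1:N}$, and so does the Bayesian bootstrap. Following Fong et al. [10], the method of [6] instead draws each new value from the current NPMLE. Its link with Bayesian inference is asymptotic exchangeability [6, Theorem 4]. This is a weak convergence statement [1], so it concerns only a fixed number of future values.

To allow that number to grow, define
$$
\delta_n(m)=\sup_{n<i_1<\dots<i_m}\ \inf_{Q}\ d_{TV}\big(\mathrm{Law}(X_{i_1},\dots,X_{i_m}\mid X_{1:n}),\,Q\big)\in[0,1],
$$
where $Q$ ranges over all permutation invariant laws on $\mathbb R^m$. This quantity is nondecreasing in $m$. We prove three results.

- For any $N\ge2$ distinct observations and $n\ge N$, we have $\delta_n(m)^2\le Cmn^{-4/5}$ with a universal $C$ (Theorem 1).
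- For any such data, the law of $X_{N+1:\infty}$ is singular with respect to every exchangeable law (Theorem 2).
- For an i.i.d. log-concave sample whose log-density has a continuous negative second derivative on some interval, $\delta_N(m)\to1$ in probability when $m/N^{4/5}\to\infty$ (Theorem 3).

The two lower bounds have the same cause. The fitted log-density has zero curvature between its knots, and concavity allows the curvature to change in only one direction. A nonnegative martingale started at zero stays there, whereas resampling creates curvature of the size of the sampling noise. The underlying idea, that an estimator on the boundary of a parameter space is rarely a posterior mean, is classical; see Sacks [21].

Asymptotic exchangeability or weak convergence of the predictives has recently been proved for Hill's model [2] and for kernel estimators [5]. Fong and Yiu [11] give limit theorems for parametric martingale posteriors, and Frazier and Wang [12] study concentration and calibration. Sen et al. [22] show that bootstrapping from the monotone NPMLE is inconsistent. We know of no published lower bound on the distance from exchangeability for the scheme of [6].

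Section 2 describes the algorithm and proves the theorems. Section 3 relates them to the examples in [6], and Section 4 discusses what remains open.

## 2 The martingale posterior sequence

Write $F_n$ for the empirical distribution function and $\widehat f_n=\exp\widehat\phi_n$ for the NPMLE, with distribution function $\widehat F_n$. The function $\widehat\phi_n$ is piecewise linear on the range of the data and is $-\infty$ elsewhere. Its *knots* are the points where its slope changes, together with the two endpoints.

By [7, Theorem 2.2], $\int\phi\,dF_n\le\int\phi\,d\widehat F_n$ for concave $\phi$, and
$$\ell_n:=\int\widehat\phi_n\,dF_n=\int\widehat\phi_n\,d\widehat F_n .$$
Put $D_n(t)=\int_{-\infty}^t(F_n-\widehat F_n)$. By [7, Theorem 2.4 and Corollary 2.5],
$$
D_n\ge0\ \text{ everywhere},\qquad D_n=0\ \text{ and }\ |F_n-\widehat F_n|\le1/n\ \text{ at knots}. \tag{1}
$$

We write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\mathrm{KL}(f,g)=\int f\log(f/g)$, so that $d_{TV}^2\le d_H^2\le \mathrm{KL}$. A log-concave density with standard deviation $\sigma(f)$ is bounded by $1/\sigma(f)$ [19, Lemma 5.5].

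### 2.1 Algorithm

Start from $N\ge2$ distinct observations. For $n\ge N$, draw $X_{n+1}$ from $\widehat f_n$ and compute $\widehat f_{n+1}$ from $X_{1:n+1}$. Let $\mathbb P$ be the law of this process and $\mathcal F_n=\sigma(X_{1:n})$.

The range of the data never changes, and the procedure is affine equivariant. By the proof of [6, Lemma 1], $\int\phi\,dF_n$ is a submartingale for each continuous concave $\phi$ on that range.

### 2.2 Theory: the upper bound

In this subsection $C$ is universal. For a class $\mathcal G$ of densities, the Shtarkov integral [23] is
$$S_m(\mathcal G)=\int\sup_{f\in\mathcal G}\prod_{i=1}^m f(x_i)\,dx .$$
We bound it by covering and chaining, as in Cesa-Bianchi and Lugosi [4].

**Lemma 1 (Shtarkov integral).** *Let $\mathcal G_s$ be the class of log-concave densities on $[0,1]$ with $\sigma(f)\ge s$. Then $S_m(\mathcal G_s)\le (C/s)\exp(Cm^{1/5})$.*

*Proof.* Let $\mathcal G$ consist of the log-concave densities with mean in $(-1,1)$ and variance in a sufficiently small open interval about 1. Its Hellinger bracketing entropy at radius $\epsilon$ is at most $C\epsilon^{-1/2}$ [17, Theorem 4]. The class $\mathcal G_s$ is covered by $C/s$ affine images of $\mathcal G$. Since $S_m$ is affine invariant and subadditive, it suffices to bound $S_m(\mathcal G)$.

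Cover $\mathcal G$ by $\exp(Cm^{1/5})$ brackets of size $\epsilon=m^{-2/5}/4$. Fix one, and let $p$ be its upper function normalized to be a density. For $f$ in the bracket put $v_f=\sqrt{f/p}-1$. Then
$$-1\le v_f\le\epsilon,\qquad -2\epsilon^2\le E_pv_f\le0,\qquad E_pv_f^2\le4\epsilon^2 .$$
Let $Y_i$ be i.i.d. from $p$ and $Z=\sup_f\sum_{i\le m}\{v_f(Y_i)-E_pv_f\}$. As $f/p\le e^{2v_f}$, the bracket contributes at most $Ee^{2Z}$.

The bracketing maximal inequality [24, Lemma 3.4.2] gives
$$EZ\le C(\sqrt m\,\epsilon^{3/4}+\epsilon^{-1/2})\le Cm^{1/5}.$$
Bousquet's inequality [3, Theorem 12.5] gives
$$\log Ee^{2(Z-EZ)}\le(e^2-3)(4m\epsilon^2+2EZ)\le Cm^{1/5}.$$
Summing over the brackets completes the proof. ∎

**Theorem 1 (Rate of asymptotic exchangeability).** *For any $N\ge2$ distinct observations and $k>n\ge N$,*
$$
E[\mathrm{KL}(\widehat f_k,\widehat f_n)\mid\mathcal F_n]\le E[\ell_k\mid\mathcal F_n]-\ell_n\le C\min\Big\{\frac{(k-n)^{1/5}+\log k}{n},\ n^{-4/5}\Big\}. \tag{2}
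$$
*Given $\mathcal F_n$, the law of any $m$ later values has divergence at most $Cmn^{-4/5}$ from $\widehat F_n^{\otimes m}$. Hence $\delta_n(m)^2\le Cmn^{-4/5}$.*

*Proof.* Take the range to be $[0,1]$. We have $\ell_k\le-\log\int|x-\bar X_k|\,dF_k\le\log k$ by [8, Lemma 3.1]. Also $-\ell_k$ is the entropy of $\widehat f_k$, which is at most that of a normal density with the same variance. Therefore
$$\sup\widehat f_k\le1/\sigma(\widehat f_k)\le5e^{\ell_k}\le5k. \tag{3}$$

Concavity gives $\mathrm{KL}(\widehat f_k,\widehat f_n)\le\ell_k-\int\widehat\phi_n\,dF_k$. The first inequality in (2) now follows from the submartingale property.

Put $\rho_i=i\ell_i-(i-1)\ell_{i-1}-\widehat\phi_{i-1}(X_i)\ge0$. Since $E[\widehat\phi_{i-1}(X_i)\mid\mathcal F_{i-1}]=\ell_{i-1}$,
$$E[\ell_k\mid\mathcal F_n]-\ell_n=\sum_{i=n+1}^k E[\rho_i\mid\mathcal F_n]/i .$$
The optimality of $\widehat f_n$ on $X_{1:n}$ gives
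$$\exp\sum_{i=n+1}^k\rho_i\le\prod_{i=n+1}^k\frac{\widehat f_k(X_i)}{\widehat f_{i-1}(X_i)} .$$
The denominator is the conditional density of $X_{n+1:k}$. By (3), the right side has conditional mean at most $S_{k-n}(\mathcal G_{1/(5k)})$. Jensen's inequality and Lemma 1 yield the first term in the minimum. Summing it over the blocks $(2^jn,2^{j+1}n]$ yields the second.

Finally, the chain rule and convexity bound the divergence of $(X_{i_1},\dots,X_{i_m})$ from $\widehat F_n^{\otimes m}$ by $\sum_jE[\mathrm{KL}(\widehat f_{i_j-1},\widehat f_n)\mid\mathcal F_n]$. ∎

We record a consequence for later use. By (2), $\widehat f_n$ converges in probability, in Hellinger distance, to a log-concave density $\widehat f_\infty$. By the submartingale property, $F_n$ converges weakly almost surely. Its limit is $\widehat F_\infty$, because $F_n(x)-n^{-1}\sum_{j=N}^{n-1}\widehat F_j(x)\to0$ in probability. The log-concave projection is continuous from Wasserstein distance to $L^1$ at nondegenerate laws [8, Theorem 2.15]. So $\widehat f_n\to\widehat f_\infty$ in $L^1$ almost surely.

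### 2.3 Theory: the creation of curvature

We treat two settings together.

**(F) Fixed data.** The data have range $[0,1]$, and $n\to\infty$. Put $n_0=N$.

**(R) Random data.** The data are i.i.d. from a log-concave $f_0=e^{\phi_0}$, with $\phi_0''$ continuous and negative on a neighbourhood of $[0,1]$. Here $n=N\to\infty$ and $n_0=0$.

Throughout, $k=k_n$ is a deterministic sequence in $[n,3n]$, and "whp" means with probability tending to one.

For $j\ge n_0$, let $p_j$ and $P_j$ be the density and distribution function from which $X_{j+1}$ is drawn. Thus $p_j=f_0$ for $j<N$ and $p_j=\widehat f_j$ otherwise. Let $\mu_j=-(\log p_j)''$, a positive measure on the interior of the support. Define
$$
M_k(x)=\sum_{j=n_0}^{k-1}\{1(X_{j+1}\le x)-P_j(x)\},\qquad \nu_k=\sum_{j=n_0}^{k-1}\mu_j,
$$
$$
w_k=\sum_{j=n_0}^{k-1}\log(p_j/\widehat f_k),\qquad \mathcal E_k=2+2n_0+\sum_{j=n_0}^{k-1}\mathrm{KL}(\widehat f_k,p_j).
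$$
The function $p_j-\widehat f_k-\widehat f_k\log(p_j/\widehat f_k)$ is nonnegative and integrates to $\mathrm{KL}(\widehat f_k,p_j)$. Consequently
$$
k\,d(F_k-\widehat F_k)=dM_k+w_k\widehat f_k\,dx+de_k,\qquad -w_k''=\nu_k-k\mu_k, \tag{4}
$$
where the signed measure $e_k$ has total variation at most $\mathcal E_k-2$. The second identity holds inside the range of the data.

**Lemma 2 (Brownian approximation).** *Whp, $\mathcal E_k\le n^{1/4}$ and $d_H^2(\widehat f_k,\widehat f_n)\le n^{-3/4}$. On an enlarged probability space there are Brownian bridges $B$ and $B'$, with $B'$ independent of $\mathcal F_n$, such that whp*
$$
\sup_{[0,1]}|M_n-\sqrt n\,B\circ\widehat F_n|+\sup_{[0,1]}|M_k-M_n-\sqrt{k-n}\,B'\circ\widehat F_n|\le n^{0.32}.
$$
*In (R), this also holds with $B\circ F_0$ in the first term, and whp $\widehat\phi_k$ has knots in both $[0,1/4]$ and $[3/4,1]$.*

*Proof.* In (R), the argument for (2) gives
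$$E\,\mathrm{KL}(\widehat f_k,f_0)\le E\int(\widehat\phi_N-\phi_0)\,dF_N+CN^{-4/5}=O(N^{-4/5}).$$
The last step is the risk bound of [17], in the form given in [9, equation (2)]. The claim about knots follows, since on each of the two intervals $f_0$ has positive $L^1$ distance from the log-affine functions. With (2) we obtain $E\mathcal E_k=O(n^{1/5})$ in both settings, and Markov's inequality gives the first assertion.

The same bounds show that $\sum_{j=n_0}^{3n}\|P_j-\widehat F_n\|_\infty$ has mean $O(n^{3/5})$. So this sum is at most $n^{0.61}$ whp.

The variables $U_{j+1}=P_j(X_{j+1})$ are i.i.d. uniform. Put $\alpha_k(u)=\sum_{j=n_0}^{k-1}\{1(U_{j+1}\le u)-u\}$. For fixed $(x,u)$, the process $M_k(x)-\alpha_k(u)$ is a martingale with increments bounded by 1 and predictable variation at most $\sum_j|P_j(x)-u|$. By Freedman's inequality [13], the probability that its modulus exceeds $n^{0.31}$ while this variation is at most $2n^{0.61}$ is at most $2\exp(-n^{0.01}/6)$.

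Take a union bound over a grid of mesh $n^{-3}$ in $[0,1]^2$. By (3), whp all these $p_j$ are bounded by $15n$. Monotonicity of the indicators therefore lets us interpolate between grid points, giving whp
$$\sup_{[0,1]}|M_j-\alpha_j\circ\widehat F_n|\le n^{0.31}+2\qquad(j=n,k).$$
Finally, $\alpha_n$ and $\alpha_k-\alpha_n$ can each be approximated uniformly by a scaled Brownian bridge with error $O_P(\log n)$ [18]. In (R), $M_N=\alpha_N\circ F_0$ exactly. ∎

We also need to transfer bounds between nearby densities.

**Lemma 3 (Nearby densities).** *Let $f$ and $\tilde f$ be log-concave densities and $K\ge1$. Suppose that $f\le K$, that $f\ge1/K$ within distance $2/K$ of an interval $I$, and that $d_H(f,\tilde f)\le1/(8K^2)$. Then $\tilde f\le8K$, and $\tilde f\ge1/(2K)$ within distance $1/K$ of $I$. The mass of $-(\log\tilde f)''$ on $I$ is bounded in terms of $K$.*

*Proof.* By Chebyshev's inequality, some interval of length $4\sigma(\tilde f)$ has $\tilde f$-mass at least $3/4$, and hence $f$-mass at least $1/2$. So $\sigma(\tilde f)\ge1/(8K)$.

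On either side of $I$, the points at distance between $1/K$ and $2/K$ have $\tilde f$-mass at least $1/(2K^2)$. Unimodality gives the lower bound. The two bounds and concavity control the slopes of $\log\tilde f$ on $I$. ∎

The relevant intervals are those on whose scale accumulated curvature and noise are comparable.

**Definition 1 (Critical interval).** Fix $K\ge1$ and a compact set $\mathcal K\subset C[0,1]$, no member of which is Lipschitz on a nondegenerate interval. Let $I=[x_0,x_0+h]\subset[0,1]$, with $I\subset[1/4,3/4]$ in (R). We call $I$ *critical* at time $n$ if:

(a) $h\ge n^{-1/3}/K$, $\mathcal E_n\le n^{1/4}$, $\widehat f_n\le K$, and $\widehat f_n\ge1/K$ within distance $2/K$ of $I$;

(b) the function $Z_I(y)=\{M_n(x_0+hy)-M_n(x_0)\}/\sqrt{nh}$ satisfies $|Z_I(y)|\le K(1+|y|)$ whenever $x_0+hy\in[0,1]$, and its restriction to $0\le y\le1$ is within $n^{-0.01}$ of $\mathcal K$;

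(c) $h^{3/2}\nu_n(I)\le K\sqrt n$, and either $h\ge1/K$ or $h^{3/2}\nu_n([x_0-Kh,x_0+Kh])\ge\sqrt n/K$.

In (F) the appropriate scale is random, so we look for a location where the noise behaves well at every scale. The construction adapts Kahane's slow points of Brownian motion [16].

**Lemma 4 (Existence of critical intervals).** *For every $p>0$ there are $K$ and $\mathcal K$ such that the following holds with probability at least $1-p$ for all large $n$. In (F) there is a critical interval. In (R) there are at least $N^{1/5}/5$ nonoverlapping critical intervals of length $N^{-1/5}$. These can be chosen $\mathcal F_n$-measurably.*

*Proof.* For $J=[u,u+\lambda]$ put
$$B_J(y)=\lambda^{-1/2}\{B(u+\lambda y)-(1-y)B(u)-yB(u+\lambda)\}.$$
These are standard bridges, independent for nonoverlapping $J$. Fix a small $\epsilon\le1/4$ and a compact set $\mathcal K_0$ of nowhere differentiable functions with $\mathbb P(B\in\mathcal K_0)\ge1-\epsilon$. Let $\kappa$ bound their supremum norms. Call $J$ *good* if $B_J\in\mathcal K_0$.

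Let $\mathcal K$ consist of the functions $\gamma(b\circ T+\xi T)$, where $b\in\mathcal K_0$, $1/K\le\gamma\le K$, $|\xi|\le K$, and $T$ is an increasing bijection of $[0,1]$ with slopes in $[1/K,K]$. This set is compact and has the property required in Definition 1.

*Setting (F).* Form a binary tree of intervals with root $[0,1]$, the children of each interval being its two middle quarters. Let $\pi_i$ be the probability that there is no path of good intervals from the root to depth $i$. The two subtrees of the root are independent, so $\pi_0\le\epsilon$ and $\pi_{i+1}\le\epsilon+\pi_i^2$. Hence $\pi_i\le2\epsilon$ for all $i$. With probability at least $1-2\epsilon$ there is thus an infinite good path $J_0\supset J_1\supset\cdots$.

The absolute increment $d_i$ of $B$ across $J_i$ satisfies $d_0=0$ and $d_{i+1}\le d_i/4+2\kappa2^{-i}$. So $d_i\le8\kappa2^{-i}$, and $B$ oscillates by at most $10\kappa2^{-i}$ on $J_i$. The interval $J_{j+2}$ is at distance at least $4^{-j-2}$ from the complement of $J_{j+1}$. It follows that
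$$
|B(v)-B(u)|\le40\kappa(2^{-i}+|v-u|^{1/2}),\qquad u\in J_i,\ v\in[0,1]. \tag{5}
$$

Since $\ell_n\ge0$, (2) and (3) give a $K_0$ such that $\widehat f_n\le K_0$ with probability at least $1-\epsilon$. Unimodality on $[0,1]$ gives $\widehat f_n\ge\min(\widehat F_n,1-\widehat F_n)$. For $i\ge1$, the interval $I_i=\widehat F_n^{-1}(J_i)$ therefore has length $h_i\in[4^{-i}/K_0,\,4^{1-i}]$, and $\widehat f_n\ge1/8$ within distance $1/(8K_0)$ of it.

The densities $\widehat f_j$ converge almost surely, and each $\mu_j$ is finite. Lemma 3 thus gives $\nu_n(I_1)\le C(K_0)n$, outside a further event of vanishing probability.

Take the first $i\ge1$ with $h_i^{3/2}\nu_n(I_i)\le\sqrt n$. Either $i=1$, or the reverse inequality holds for $I_{i-1}$, whose length is at most $16K_0h_i$. For large $K$ this gives (c) and the lower bound on $h_i$ in (a). Lemma 2, (5) and the goodness of $J_i$ give the remaining conditions, since $n^{0.32}/\sqrt{nh_i}=o(n^{-0.01})$. For a measurable choice, enumerate the tree and take the first interval whose image under $\widehat F_n^{-1}$ is critical.

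*Setting (R).* Put $h=N^{-1/5}$ and take $\lfloor1/(2h)\rfloor$ adjacent intervals of length $h$ in $[1/4,3/4]$. Condition (c) holds because $\nu_N=-N\phi_0''$. Condition (a) holds whp by Lemma 3 applied to $f_0$.

By Brownian scaling, the variables
$$\sup_u\frac{|B(u)-B(u_0)|}{\sqrt h\,(1+|u-u_0|/h)}$$
are tight, uniformly in $u_0$ and $h$. Also $F_0(I)$ is good with probability at least $1-\epsilon$. By Lemma 2, for large $K$ each interval satisfies (b) with probability at least $1-2\epsilon-o(1)$. Markov's inequality shows that at least half do so with probability at least $1-4\epsilon-o(1)$. ∎

From now on, constants $c,C>0$ may depend on $K$ and $\mathcal K$.

**Lemma 5 (Gaps between knots).** *There is an $\eta>0$ such that, for all large $n$, every critical interval of length $h$ contains an interval $[t-\eta h,t+\eta h]$ on which $\widehat\phi_n$ is linear.*

*Proof.* Otherwise there is a sequence of critical intervals, with $n\to\infty$, whose knots become dense after rescaling to $[0,1]$. Put $\tilde w(y)=\sqrt{h/n}\,w_n(x_0+hy)$. By (1), (4) and (a), uniformly over rescaled knots $y<y'$,
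$$
Z_I(y')-Z_I(y)=-\int_y^{y'}\tilde w(z)\widehat f_n(x_0+hz)\,dz+o(1). \tag{6}
$$
By (4) and (c), $\tilde w$ is a convex function plus a function bounded by $K$.

In each of $[0,0.1]$, $[0.2,0.3]$ and $[0.7,0.8]$, choose two knots at least $0.05$ apart. By (6), (b) and the mean value theorem, each of these intervals contains a point where $|\tilde w|\le C$. Convexity then bounds $|\tilde w|$ on $[0.3,0.7]$.

A subsequence of the $Z_I$ converges uniformly to a member of $\mathcal K$. By (6) this limit is Lipschitz on $[0.3,0.7]$, a contradiction. ∎

Fix a smooth $\chi\ge0$ supported in $(-\eta,\eta)$ and equal to 1 on $[-\eta/2,\eta/2]$. Let $\mathcal I$ be an $\mathcal F_n$-measurable family of nonoverlapping critical intervals of common length $h$. For $I\in\mathcal I$, let $t_I$ be the smallest $t$ allowed in Lemma 5, and put $I'=[t_I-\eta h/2,t_I+\eta h/2]$. Our test function is
$$
g(x)=-\sum_{I\in\mathcal I}\chi''\Big(\frac{x-t_I}{h}\Big)\Big/\widehat f_n(x),
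$$
taken to be zero outside these intervals. It satisfies $|g|\le C$ and $\int g\widehat f_n=0$.

Let $f$ be a log-concave density with $d_H(f,\widehat f_n)\le1/(8K^2)$, and write $\mu_f=-(\log f)''$. By Lemma 3, $w=\log(f/\widehat f_n)$ is bounded on the support of $g$, so $0\le e^w-1-w\le C(e^{w/2}-1)^2$ there. Integrating by parts twice and using Lemma 5, we get
$$
\int gf\ge h^2\sum_{I\in\mathcal I}\mu_f(I')-Cd_H^2(f,\widehat f_n). \tag{7}
$$
Since $g$ is bounded, increasing $C$ gives
$$
\int gf\ge-Cd_H^2(f,\widehat f_n)\quad\text{for every log-concave density } f. \tag{8}
$$

The next proof perturbs the NPMLE between two knots, a device used in [7, 14].

**Lemma 6 (New curvature).** *Let $k\in[2n,3n]$. There are events $H_I$, $I\in\mathcal I$, with $\mathbb P(H_I\mid\mathcal F_n)\ge c$, such that whp*
$$
\int g\widehat f_k\ge c\sqrt{h/n}\sum_{I\in\mathcal I}1_{H_I}-Cn^{-3/4}.
$$
*The conditional variance of $|\mathcal I|^{-1}\sum_I1_{H_I}$ tends to zero, uniformly, as $|\mathcal I|\to\infty$.*

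*Proof.* In the deterministic estimates we work on the event of Lemma 2, so Lemma 3 applies to $\widehat f_k$. Fix $I$ and write $t=t_I$.

*Step 1: an inequality between knots.* Let $a$ be the last knot of $\widehat\phi_k$ at or before the left end of $I'$, and $b$ the first at or after its right end. Both lie in $[0,1]$, and the restriction of $\mu_k$ to $(a,b)$ is carried by $I'$. Suppose that $r:=t-a\le b-t$; the other case is symmetric. Note that $r\ge\eta h/2$.

Let $\theta$ be the projection of $(t-x)_+$ onto the affine functions in $L^2([a,b],\widehat f_k)$. On $[a,b]$ define
$$\Delta(x)=\theta(x)-(t-x)_+,\qquad G(x)=-\int_a^x(x-z)\Delta(z)\widehat f_k(z)\,dz .$$
By orthogonality, $G$ and $G'$ vanish at both $a$ and $b$. Since $\Delta$ is concave, $G$ is successively convex, concave and convex. Hence $G\ge0$.

Integration by parts and (1) give
$$\int_{(a,b]}\Delta\,d(F_k-\widehat F_k)=\big[\Delta(F_k-\widehat F_k)\big]_a^b-D_k(t)\le2\|\Delta\|_\infty/k .$$
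Substitute (4), and use $\int_a^b\Delta w_k\widehat f_k=\int G\,d(\nu_k-k\mu_k)$ and $\nu_k\ge\nu_n$. This gives
$$
k\int_{I'}G\,d\mu_k\ge\int_{(a,b]}\Delta\,dM_k+\int G\,d\nu_n-\|\Delta\|_\infty\mathcal E_k. \tag{9}
$$

*Step 2: bounds on $\Delta$ and $G$.* We have $\widehat f_k\ge1/(2K)$ on $[t-r/K,\,t+(b-t)/K]$, an interval of length $(b-a)/K$. Thus
$$c(b-a)\|\theta\|_\infty^2\le\int_a^b\theta^2\widehat f_k=\int_a^t\theta(x)(t-x)\widehat f_k(x)\,dx\le Cr^2\|\theta\|_\infty .$$
It follows that
$$
\|\theta\|_\infty\le\frac{Cr^2}{b-a},\qquad|\theta'|\le\frac{Cr^2}{(b-a)^2},\qquad\|\Delta\|_\infty\le Cr. \tag{10}
$$
On $[a,t+r]\supset I'$ we therefore have $G\le Cr^3$ and $|G'|\le Cr^2$.

Also $G(t)=\int_a^b\Delta^2\widehat f_k\ge cr^3$. Indeed, on $[t-r/K,t+r/K]$ the squared $L^2$ distance of $(t-x)_+$ from the affine functions is of order $r^3$. After decreasing $c$, we have $G(x)\ge cr^3$ for $|x-t|\le cr$.

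*Step 3: a noise pattern that forces curvature.* Put $\beta(y)=-\chi(2y)$. Suppose that on $[0,1]$
$$
\frac{M_k(x)-M_k(x_0)}{\sqrt{nh}}=A\beta'\Big(\frac{x-t}{h}\Big)+\zeta(x),\qquad|\zeta(x)|\le5K\Big(1+\frac{|x-x_0|}{h}\Big), \tag{11}
$$
for a constant $A$ to be chosen. Integrate $\Delta$ against the increments of the right side. The first term contributes $-Ah\beta(0)=Ah$. By (10), the second contributes in absolute value at most
$$|\Delta(a)\zeta(a)|+|\Delta(b)\zeta(b)|+\int_a^t|\zeta|+|\theta'|\int_a^b|\zeta|\le Cr^2/h .$$

Set $s=r/h\ge\eta/2$. If $s$ exceeds a large constant $s_0>K$, then $h<1/K$ and $G\ge cr^3$ on $[x_0-Kh,x_0+Kh]$. Condition (c) then bounds $\int G\,d\nu_n$ from below. Dividing (9) by $h\sqrt{nh}$, we obtain
$$
C_1s^3\sqrt n\,h^{3/2}\mu_k(I')\ge A-C_1s^2+c_1s^3\,1(s\ge s_0),
$$
where $c_1$ and $C_1$ depend on neither $A$ nor $s_0$. Increase $s_0$ so that $s_0\ge2C_1/c_1$, and take $A=C_1s_0^2+1$. Whether $s<s_0$ or $s\ge s_0$, it follows that
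$$h^2\mu_k(I')\ge c\sqrt{h/n}. \tag{12}$$

*Step 4: the probability of the pattern.* Write $B'(u)=W(u)-uW(1)$, with $W$ a Brownian motion independent of $\mathcal F_n$. Put $u_0=\widehat F_n(x_0)$. Define $b_I(\widehat F_n(x))=\beta'((x-t)/h)$ for $x\in I'$, and $b_I=0$ elsewhere. Let $H_I$ be the event that, for all $u\in[0,1]$,
$$
\Big|\sqrt{\tfrac{k-n}{nh}}\,\{W(u)-W(u_0)\}-Ab_I(u)\Big|\le1+\frac{|u-u_0|}{h}.
$$
On $H_I$, taking $u=0$ and $u=1$ shows that replacing $W$ by $B'$ changes the left side by at most $3|u-u_0|/h$. With (b) and Lemma 2, this gives (11), and hence (12). Inequality (7) now gives the stated bound.

After rescaling time by $h$, the event $H_I$ is a translate of a symmetric set whose Wiener measure is bounded below. By (a), the translation has Cameron–Martin norm at most $CA$. Translation by a vector of norm $L$ reduces the measure of a symmetric set by a factor of at most $e^{L^2/2}$. Hence $\mathbb P(H_I\mid\mathcal F_n)\ge c$.

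Finally, restricting the definition of $H_I$ to $|u-u_0|\le Rh$ changes the event on a set of conditional probability at most $\epsilon(R)$, where $\epsilon(R)\to0$ as $R\to\infty$. The points $u_0$ of different intervals are at least $h/K$ apart. So each restricted event is conditionally independent of all but $C_R$ of the others. The variance is therefore at most $C\epsilon(R)+C_R/|\mathcal I|$. ∎

### 2.4 Theory: the lower bounds

**Theorem 2 (Singularity).** *For any $N\ge2$ distinct observations, the law of $X_{N+1:\infty}$ is singular with respect to every exchangeable law on $\mathbb R^\infty$. Moreover, the total variation distance from the law of $X_{N+1:N+m}$ to the permutation invariant laws tends to one as $m\to\infty$.*

*Proof.* We are in setting (F). Suppose that an exchangeable law $\mathbb Q$ is not singular with respect to $\mathbb P$.

By de Finetti's theorem, $\mathbb Q$ is a mixture of i.i.d. laws. Under $\mathbb P$, the empirical distribution converges to one with a log-concave density on $[0,1]$, so all other components of the mixture may be discarded. Split what remains into countably many parts according to the standard deviation, and keep a nonsingular part. We may thus assume that $\mathbb Q$ draws $f$ from a prior on some $\mathcal G_s$ and then samples i.i.d. from $f$.

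Let $q_n=E_{\mathbb Q}[f\mid\mathcal F_n]$. As in [25], $\sum_{j=N}^{n}E_{\mathbb Q}\mathrm{KL}(f,q_j)$ is the mutual information between $f$ and $X_{N+1:n+1}$, which is at most $\log S_{n-N+1}(\mathcal G_s)$. The summands are Bayes risks and so are nonincreasing. Lemma 1 gives
$$E_{\mathbb Q}\,d_H^2(f,q_n)=O(n^{-4/5}). \tag{13}$$

We next use the Hellinger criterion of [15]. Put
$$a_j=d_H^2(q_j,\widehat f_j),\qquad R_n=\prod_{j=N}^{n-1}\frac{q_j(X_{j+1})}{\widehat f_j(X_{j+1})}.$$
Under $\mathbb P$, $R_n$ converges to the density $R_\infty$ of the absolutely continuous part of $\mathbb Q$. Let $\lambda=\min(1,R_\infty)$ and $d\mathbb P_0=\lambda\,d\mathbb P$. Then $\mathbb P_0$ is nonzero, $\mathbb P_0\le\mathbb P$ and $\mathbb P_0\le\mathbb Q$.

The process $\sqrt{R_n}\exp(\frac12\sum_{j<n}a_j)$ is a nonnegative $\mathbb P$-supermartingale. Hence $\Sigma=\sum_ja_j$ is finite $\mathbb P_0$-almost everywhere. Since
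$$\sum_n\int\frac{a_n+a_{2n}}{1+\Sigma}\,d\mathbb P_0\le2,$$
there is a deterministic subsequence along which
$$n(a_n+a_{2n})\to0\quad\text{in }\mathbb P_0\text{-measure}. \tag{14}$$

Apply Lemma 4 with $p<E\lambda$. Let $\Omega_n\in\mathcal F_n$ be the event that it supplies a critical interval, and build $g$ from that single interval. By Lemma 6 and $n^{-3/4}=o(\sqrt{h/n})$, there is a $c>0$ such that the event
$$\Gamma_n=\Omega_n\cap\Big\{\int g\widehat f_{2n}\ge c\sqrt{h/n}\Big\}$$
satisfies $\mathbb P(\Gamma_n\mid\mathcal F_n)\ge c1_{\Omega_n}$, up to an error tending to zero in $L^1$. As $E[\lambda\mid\mathcal F_n]\to\lambda$ in $L^1$,
$$\liminf_n\mathbb P_0(\Gamma_n)\ge c(E\lambda-p)>0. \tag{15}$$

On $\Omega_n$, with $C$ as in (8), define
$$
V_j=\sqrt{n/h}\;E_{\mathbb Q}\Big[\int gf+Cd_H^2(f,\widehat f_n)\,\Big|\,\mathcal F_j\Big],\qquad j=n,2n.
$$
Then $V_{2n}\ge0$ and $E_{\mathbb Q}[V_{2n}\mid\mathcal F_n]=V_n$. So for every $\epsilon>0$,
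$$\mathbb Q(\Omega_n,\ V_n\le\epsilon,\ V_{2n}\ge c/2)\le2\epsilon/c. \tag{16}$$

The function $g$ is bounded and supported on an interval of length $h$. By Lemmas 2 and 3, $\widehat f_j\le8K$ on $\Omega_n$ for $j=n,2n$, outside an event of vanishing $\mathbb P$-probability. Cauchy–Schwarz then gives
$$\Big|\int g(q_j-\widehat f_j)\Big|\le C(a_j+\sqrt{ha_j}).$$
Also $\sqrt{n/h}\le Cn^{2/3}$. Now use (13), (14) and $\int g\widehat f_n=0$. Along the subsequence, outside sets of vanishing $\mathbb P_0$-measure, we have $V_n\le\epsilon$ on $\Omega_n$ and $V_{2n}\ge c/2$ on $\Gamma_n$. For small $\epsilon$, (16) contradicts (15). This proves singularity.

For the last claim, suppose that permutation invariant laws $Q_m$ stay within distance $1-\epsilon$ along a sequence $m\to\infty$. Clip their coordinates to $[0,1]$. A subsequence of their finite marginals converges weakly to those of an exchangeable law. By lower semicontinuity of total variation, this law is within $1-\epsilon$ of $\mathbb P$, which is impossible. ∎

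Since $X_{1:n}$ is itself an admissible data set, the theorem applies to the conditional law of the future at every time $n$.

**Theorem 3 (Sharpness of the exponent).** *Let $X_{1:N}$ be i.i.d. from a log-concave density whose logarithm has a continuous negative second derivative on some open interval. As $N\to\infty$, in probability,*
$$
\delta_N(m_N)\to\begin{cases}0&\text{if }m_N/N^{4/5}\to0,\\ 1&\text{if }m_N/N^{4/5}\to\infty.\end{cases}
$$
*Further, $N^{2/5}\big\|E[\widehat f_{2N}\mid X_{1:N}]-\widehat f_N\big\|_1$ is bounded above, and is bounded away from zero in probability.*

*Proof.* The first limit and the final upper bound follow from Theorem 1. For the second limit, monotonicity allows us to consider $\delta_N(2m)$ with $m/N^{4/5}\to\infty$ and $m=o(N)$. An affine change of variable puts us in setting (R).

Fix $p>0$. Let $\Omega_N$ be the event in Lemma 4, and build $g$ from the intervals it supplies, with $g=0$ off $\Omega_N$. Note that $h^{-1}\sqrt{h/N}=N^{-2/5}$. Lemma 6 and Chebyshev's inequality hold for every deterministic sequence $k$, so
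$$
\max_{2N\le k\le3N}\mathbb P\Big(\Omega_N,\ \int g\widehat f_k<cN^{-2/5}\Big)\to0. \tag{17}
$$
By (8) and (2), the negative part of $\int g\widehat f_k$ has conditional mean $O(N^{-4/5})$. For $N\le j<N+m$, on the other hand, (2) gives
$$
E\Big|\int g\widehat f_j\Big|\le C\,E\,d_H(\widehat f_j,\widehat f_N)\le C\Big(\frac{m^{1/5}+\log N}{N}\Big)^{1/2}=o(N^{-2/5}).
$$

Consider the statistic
$$T=\sum_{i=1}^m\{g(X_{2N+i})-g(X_{N+i})\}.$$
Replacing each $g(X_{j+1})$ by $\int g\widehat f_j$ changes $T$ by a martingale sum with variance at most $Cm$, and $\sqrt m=o(mN^{-2/5})$. By (17) and Markov's inequality, at least half of the means in the later block are at least $cN^{-2/5}$ on $\Omega_N$, outside an event of vanishing probability. With $\tau=cmN^{-2/5}/4$, we conclude that
$$\mathbb P(\Omega_N,\ T<\tau)\to0 .$$

Given the data, $g$ is fixed. Under any permutation invariant law $Q$ of these $2m$ values, swapping a pair changes the sign of one summand of $T$ and leaves the others unchanged. The summands are thus orthogonal, and
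$$Q(T\ge\tau)\le Cm/\tau^2\le CN^{4/5}/m\to0,$$
uniformly in $Q$. So $(1-\delta_N(2m))1_{\Omega_N}\to0$ in probability. Since $p$ is arbitrary, the second limit follows.

Finally, (17) and the bound on the negative part give $E[\int g\widehat f_{2N}\mid\mathcal F_N]\ge cN^{-2/5}/2$ with probability at least $1-p-o(1)$. As $|g|\le C$ and $\int g\widehat f_N=0$, this proves the last assertion. ∎

## 3 Illustrations

### 3.1 Test densities

The normal and Gamma$(2,1)$ densities used in [6] satisfy the assumption of Theorem 3. The exponential and Laplace densities do not, but Theorems 1 and 2 still apply to samples from them.

One experiment in [6] follows 1000 normal observations with 1000 updates, so its draws are copies of $\widehat f_{2N}$. They appear to be centred at the NPMLE. By Theorem 1, a draw lies within $O_P(N^{-2/5})$ of the NPMLE in $L^1$. By Theorem 3, the mean of the draws is displaced by that same order, so the departure from the martingale property is not asymptotically negligible on this scale.

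### 3.2 Comparison with Bayesian procedures

The Bayesian bootstrap has $\delta_N(m)=0$ for all $m$, as does the posterior predictive sequence of Mariucci et al. [20]. By Theorem 2, no choice of prior, even one depending on the data, gives a law for the imputed sequence that overlaps with that of [6]. In particular, drawing $\widehat f_\infty$ from the martingale posterior and then sampling i.i.d. from it produces a law singular to that of the algorithm.

## 4 Summary and discussion

Asymptotic exchangeability of the log-concave martingale posterior extends, in total variation and without a compactness assumption, to any $o(n^{4/5})$ future values. For log-concave samples with a smooth curved part in the log-density, this exponent is optimal. For every set of at least two distinct observations, the full conditional law of the future is singular to all exchangeable laws.

Some finer questions remain. The threshold in Theorem 3 allows separated indices. For consecutive indices, (2) and the chain rule show that $o(N^{5/6})$ values are asymptotically i.i.d. Under the assumption of Theorem 3, its proof shows that the first $2N$ values have distance from exchangeability tending to one. We have not located the transition between these lengths.

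We also do not claim that $n^{4/5}$ is the exact threshold when the data are fixed and $n\to\infty$. Finally, the lower bound on the displacement of the mean is proved for $\widehat f_{2N}$, and its extension to $\widehat f_\infty$ is left open.
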